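# The Limits of the Cournot Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader commits to one of several subsets of her action space before playing a simultaneous-move game. Bizzotto, Hinnosaar and Vigier (2022) show that if these subsets partition an interval into intervals, she earns at least her lowest Cournot payoff. We ask which commitment structures provide this guarantee in every pure-strategy equilibrium, for all continuous payoffs that are strictly quasi-concave in own actions. We characterize them among all structures made of closed sets. If the leader's action has two or more dimensions, the guarantee holds only in two trivial cases: up to limits, she can decline to commit, or she can commit to any single action. In one dimension, we give an exact condition for structures made of intervals. For finite structures made of unions of two intervals, deciding whether the guarantee holds is coNP-complete.

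## 1 Introduction

A Stackelberg leader facing a follower with unique best responses cannot lose by moving first, since she can always commit to her Cournot action. This argument is unavailable to a leader who can only narrow down her options. Such a leader may be unable to commit to her Cournot action, and equally unable to keep all her options open.

Bizzotto, Hinnosaar and Vigier (2022), henceforth BHV, model this situation with a *commitment structure*, a cover of the leader's action space from which she must publicly pick one set. They take actions to be real numbers. Their Corollary 1 shows that if the cover is a partition into intervals, the leader still earns at least her lowest Cournot payoff. We call this conclusion the *Cournot bound*. It requires nothing of payoffs beyond continuity and strict quasi-concavity, so it can be invoked by an analyst who knows only which commitments are available. We call a commitment structure *safe* if it delivers the Cournot bound for all such payoffs. BHV give examples of structures that are not safe. This paper asks exactly which ones are.

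A comparison conveys our main finding. Divide an interval into $n$ equal closed pieces, and let the leader commit to one of them. This structure is safe for every $n$. Now divide a square into $n^2$ equal closed squares. This structure is safe for no $n\geq 2$. Nor is the structure that lets the leader fix the first coordinate of her action and leaves the second free.

These examples are instances of a general impossibility. Suppose the leader's action has at least two dimensions and her commitments are closed sets. We show that a structure is safe if and only if its sets approximate either the whole action space or every singleton (Theorem 3). For every other such structure, there are payoffs under which the leader's Cournot and Stackelberg payoffs both equal 1, while some equilibrium gives her 0, her worst payoff against a best-responding follower.

The payoffs used for this result have kinks. For compact families of closed convex sets, and in particular for finite ones, the bound also fails with smooth payoffs, a one-dimensional follower, monotone externalities and a unique Cournot outcome (Theorem 4).

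The impossibility follows from a criterion that holds in every dimension. A structure made of closed sets is safe if and only if every Lipschitz best-response dynamic leaves invariant one of its sets, or a limit of them (Theorem 1). In two or more dimensions, a dynamic can send all trajectories that start away from its rest point on a tour of the action space. Such a dynamic has almost no invariant sets.

On a line no such dynamic exists, and many more structures are safe. A structure made of closed intervals is safe exactly when its intervals can be chained from one end of the action space to the other (Theorem 2). For finite structures this gives a converse to BHV's result. Once unions of two intervals are allowed, recognizing the finite safe structures is coNP-complete (Proposition 1). Finally, our characterizations extend to sets that are not closed if safety is required of approximate equilibria (Proposition 3).

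The closest work is that of BHV, who fix the payoffs and characterize the outcomes obtained as the structure varies. We fix the structure and let the payoffs vary. Under full commitment, von Stengel and Zamir (2010) compare leader payoffs with Nash payoffs. Conitzer (2016) shows in finite games that a small loss of commitment power can destroy nearly all of its value. He selects the leader's preferred outcome, so commitment never hurts her. Bade, Haeringer and Renou (2007) show that enlarging strategy intervals cannot reduce the number of equilibria of a two-player strictly quasi-concave game, and that their hypotheses are tight. In Bade, Haeringer and Renou (2009), players choose their restrictions freely.

Our methods draw on two other literatures. Ritzberger and Weibull (1995) relate closure under better replies to dynamic stability in finite games, and our criterion is in a similar spirit. Its proof uses a version of the viability argument of Nagumo (1942). The dynamic behind Theorem 3 combines two known devices: disjoint cross-sections that intercept every trajectory (Wilson, 1966), and changes of coordinates that spread trajectories out (Anosov and Katok, 1970; Fathi and Herman, 1977).

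## 2 The Model

### 2.1 Setup

The leader's action space $\mathcal X\subset\mathbb R^d$ is compact and convex, with non-empty interior. A *commitment structure* (CST) is a cover $K$ of $\mathcal X$ by non-empty subsets. We call $K$ *closed* if each of its elements is a closed set.

A *setting* consists of a non-empty compact convex action space $\mathcal Y$ for the follower, in some Euclidean space, and of payoffs $u(x,y)$ for the leader and $v(y,x)$ for the follower. Each payoff is continuous, and strictly quasi-concave in the player's own action.

In the game $G(K)$, the leader first announces a set $C\in K$. The players then simultaneously choose $x\in C$ and $y\in\mathcal Y$. *Equilibrium* means subgame perfect equilibrium in pure strategies. BHV's model is the case in which $\mathcal X$ and $\mathcal Y$ are intervals. For $d=1$, every setting we construct belongs to their model.

### 2.2 Definitions and Notation

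The best responses $R_L$ of the leader and $R_F$ of the follower are single-valued and continuous. Following BHV, we write
$$
U(x):=u(x,R_F(x)),\qquad \phi(x):=R_L(R_F(x)),\qquad \eta(\tilde x,x):=u(\tilde x,R_F(x))-U(x).
$$
The *Stackelberg actions* are the maximizers of $U$. The *Cournot actions* are the fixed points of $\phi$, and form a non-empty compact set. Let $U^C$ be the minimum of $U$ over this set. The Cournot and Stackelberg CSTs are
$$
K^C:=\{\mathcal X\}\qquad\text{and}\qquad K^S:=\{\{x\}:x\in\mathcal X\}.
$$

**Definition 1.** A commitment structure $K$ is *safe* if, in every setting, every equilibrium of $G(K)$ gives the leader at least $U^C$.

Let $\mathcal H$ be the space of non-empty closed subsets of $\mathcal X$, with the Hausdorff distance $d_H$. This space is compact. We denote by $\overline K$ the closure in $\mathcal H$ of $\{\operatorname{cl}C:C\in K\}$. Thus $\overline K$ contains the commitments that the leader can approximate arbitrarily well. If $K$ is finite and closed, then $\overline K=K$.

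### 2.3 Two-Task Example

The leader exerts efforts $x\in[0,50]^2$ on two tasks, and the follower exerts effort $y\in[0,7]$. Payoffs are
$$
u(x,y)=7x_1y+(4+y)x_2-\tfrac12(x_1^2+x_2^2)+y,\qquad v(y,x)=(y+1)(x_1+7x_2)-16y-8y^2 .
$$
Then $R_L(y)=(7y,4+y)$, and $R_F(x)$ is $(x_1+7x_2-16)/16$ truncated to $[0,7]$. Since $R_F(R_L(y))=(7y+6)/8$, the Cournot outcome is unique and interior: $x=(42,10)$ and $y=6$. It gives the leader $938$. Externalities are strictly positive, and each of the leader's efforts is a strict strategic complement of the follower's. These are the analogues of BHV's three regularity conditions.

Suppose the leader must announce which task gets priority, so that
$$
K=\big\{\{x:x_1\geq x_2\},\ \{x:x_1\leq x_2\}\big\}.
$$
Her best response within either set is the point of that set nearest to $R_L(y)$. After the first announcement, $x=(2,2)$ and $y=0$ form an equilibrium, which gives her $4$. After the second, $x=(30,30)$ and $y=7$ form an equilibrium, which gives her $907$. So $G(K)$ has an equilibrium in which she earns $907<938$.

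The overlap between the two sets plays no role. Assign the diagonal points with $x_1<10$ to the first set only, and the other diagonal points to the second set only. The result is a partition into two convex sets with the same equilibrium.

## 3 Preliminaries

For $C\subseteq\mathcal X$, let
$$
E(C):=\{b\in C:\ \eta(x,b)\leq 0\text{ for all }x\in C\}.
$$
This is the set of the leader's equilibrium actions in the subgame following $C$. An equilibrium of $G(K)$ amounts to a selection $\beta(C)\in E(C)$ for each $C\in K$, together with a set that maximizes $U(\beta(C))$.

**Lemma 1.** *Suppose $C_n\to C$ in $\mathcal H$, $b_n\in C_n$, $b_n\to b$, and $\max_{x\in C_n}\eta(x,b_n)\to0$. Then $b\in E(C)$.*

Indeed, $b\in C$, every $x\in C$ is a limit of points $x_n\in C_n$, and $\eta$ is continuous.

An *inward field* is a Lipschitz map $F:\mathcal X\to\mathbb R^d$ such that $\psi(x):=x+F(x)$ lies in $\mathcal X$ for all $x$. Its *trajectories* are the solutions of $\dot\xi=F(\xi)$ for $t\geq0$. One can think of this as the best-response dynamic of a setting in which $\phi=\psi$.

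Trajectories remain in $\mathcal X$. To see this, extend $\psi$ to $\mathbb R^d$ by composing it with the projection onto $\mathcal X$, and integrate $\dot\xi=\psi(\xi)-\xi$. For $t>0$,
$$
\xi(t)=e^{-t}\xi(0)+(1-e^{-t})\,m(t),\qquad m(t):=\frac{\int_0^te^s\psi(\xi(s))\,ds}{e^t-1}\in\mathcal X. \tag{1}
$$
A set $C\in\mathcal H$ is *invariant* under $F$ if every trajectory that starts in $C$ remains in $C$.

## 4 Safe Commitment Structures

Our first theorem characterizes safety without reference to payoffs. The two lemmas of this section are proved in Appendix A.

**Theorem 1.** *A closed commitment structure $K$ is safe if and only if, for every inward field, some element of $\overline K$ is invariant.*

The theorem rests on a correspondence between equilibria of a subgame and exits of a dynamic. If $b\in E(C)$ is not a Cournot action, the leader would like to move from $b$ toward $\phi(b)$, and her commitment prevents it. A dynamic that follows $\phi$ closely must therefore leave $C$.

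**Lemma 2.** *Fix a setting and a number $w<U^C$. There is an inward field under which a set $C\in\mathcal H$ fails to be invariant whenever some $b\in E(C)$ has $U(b)\leq w$.*

In the other direction, exits can be turned into harmful equilibria, simultaneously for a whole compact family of sets.

**Lemma 3.** *Let $F$ be an inward field, and let $\mathcal C\subseteq\mathcal H$ be a compact family with no invariant element. There is a setting with $\mathcal Y=\mathcal X$, and payoffs strictly concave in own actions, such that:*

1. *$0\leq U\leq1$, and $U(x)=1$ if and only if $F(x)=0$;*
2. *the Cournot actions are the zeros of $F$;*
3. *every $C\in\mathcal C$ has some $b\in E(C)$ with $U(b)=0$.*

In this setting the follower matches the leader's action. The leader pays an adjustment cost for departing from the follower's action. The cost is so steep that only short moves, almost exactly in the direction of $F$, are profitable. A set that allowed such a move from each of its points would have to contain approximate trajectories of $F$.

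Theorem 1 now follows. Suppose that some equilibrium of $G(K)$ gives the leader $w<U^C$. Then every $C\in K$ has some $b\in E(C)$ with $U(b)\leq w$. By Lemma 1, so does every $C\in\overline K$. Lemma 2 gives a field under which no element of $\overline K$ is invariant.

Conversely, given such a field, apply Lemma 3 with $\mathcal C=\overline K$. Select an action with $U=0$ in every subgame. Any first-period choice is then optimal, and the leader earns $0<1=U^C$.

## 5 One-Dimensional Actions

In this section $\mathcal X=[0,1]$. The proofs are in Appendix B.

### 5.1 Interval Structures

An *$\varepsilon$-chain* in $K$ is a finite sequence $[a_1,b_1],\dots,[a_n,b_n]$ of elements of $K$, singletons allowed, such that
$$
a_1<\varepsilon,\qquad |a_{i+1}-b_i|<\varepsilon\ \text{ for } i<n,\qquad b_n>1-\varepsilon. \tag{2}
$$

**Theorem 2.** *A commitment structure consisting of closed intervals is safe if and only if it contains an $\varepsilon$-chain for every $\varepsilon>0$.*

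The intuition is that an inward field points weakly to the right at $0$. If no interval of a chain is invariant, this direction is passed from each interval to the next. The field then points out of $\mathcal X$ at $1$, which is impossible.

When $K$ is finite, we can take $\varepsilon$ smaller than the distance between any two distinct endpoints. This gives a converse to BHV's result.

**Corollary 1.** *A finite commitment structure consisting of closed intervals is safe if and only if it contains $[t_0,t_1],\dots,[t_{m-1},t_m]$ for some $0=t_0<\dots<t_m=1$.*

Infinite structures can be safe for other reasons. The structure $\{[0,2/3],[1/3,1]\}$, an instance of BHV's Example B, is not safe. Adding all singletons in $[1/3,2/3]$ makes it safe, because a chain can walk back from $2/3$ to $1/3$. Yet every subcollection that covers $\mathcal X$ includes the two overlapping intervals.

### 5.2 Unions of Two Intervals

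The condition in Corollary 1 can be checked by searching for a path in a directed graph. Unless $\mathrm P=\mathrm{NP}$, no efficient test covers unions of two intervals.

**Proposition 1.** *Consider finite commitment structures on $[0,1]$ whose elements are unions of at most two closed intervals with rational endpoints. Deciding whether such a structure is safe is coNP-complete.*

The direction of the field at an endpoint acts as a Boolean variable. The requirement that a given set have an exit acts as a clause. A structure is safe when these clauses cannot all be satisfied.

## 6 Beyond One Dimension

We now suppose $d\geq2$. Proofs not given in the text are in Appendix C.

### 6.1 General Commitment Structures

The following theorem is our main result.

**Theorem 3.** *Let $d\geq2$. A closed commitment structure $K$ is safe if and only if*
$$
K^C\subseteq\overline K\qquad\text{or}\qquad K^S\subseteq\overline K .
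$$
*If neither inclusion holds, there is a setting with payoffs strictly concave in own actions such that:*

1. *the Cournot outcome is unique and interior, is also the unique Stackelberg outcome, and gives the leader $1$;*
2. *some equilibrium of $G(K)$ gives the leader $0=\min_{\mathcal X}U$.*

The *if* part follows at once from Theorem 1. The set $\mathcal X$ is always invariant. Moreover, every inward field has a zero by Brouwer's theorem, and hence an invariant singleton. For the converse, we construct a field whose invariant sets are all close to these two.

**Lemma 4.** *Let $d\geq2$, $c\in\operatorname{int}\mathcal X$ and $\varepsilon>0$. There is an inward field, with $c$ as its only zero, under which no element of*
$$
\mathcal C_{c,\varepsilon}:=\{C\in\mathcal H:\ d_H(C,\{c\})\geq\varepsilon\ \text{ and }\ d_H(C,\mathcal X)\geq\varepsilon\}
$$
*is invariant.*

In the plane, one can picture $c$ as a source, with all other trajectories attracted to a long closed orbit that passes near every point of $\mathcal X$. In odd dimensions an index count prevents a unique zero from being a source. The proof then surrounds $c$ with a small repelling region that has two handles.

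To complete the proof of Theorem 3, suppose neither inclusion holds. The set of $x$ with $\{x\}\notin\overline K$ is non-empty and relatively open in $\mathcal X$, so it contains an interior point $c$. The compact family $\overline K$ contains neither $\{c\}$ nor $\mathcal X$. Hence $\overline K\subseteq\mathcal C_{c,\varepsilon}$ for some $\varepsilon>0$. Apply Lemma 3 to the field of Lemma 4 and the compact family $\mathcal C_{c,\varepsilon}$, and select an action with $U=0$ in every subgame. This proves the theorem.

The setting obtained depends only on $\mathcal X$, $c$ and $\varepsilon$. A single pair of payoff functions thus violates the Cournot bound under every CST contained in $\mathcal C_{c,\varepsilon}$. For finite structures, the theorem takes a simple form.

**Corollary 2.** *Let $d\geq2$. A finite closed commitment structure is safe if and only if $\mathcal X$ is one of its elements.*

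### 6.2 Convex Commitments and Regular Payoffs

In one dimension, uniqueness of the Cournot outcome restores the bound for all interval structures, whether or not they are partitions (BHV, Proposition 1). This remedy also fails in higher dimensions, even with smooth payoffs and monotone externalities.

**Theorem 4.** *Let $d\geq2$, and let $K=\overline K$ be a commitment structure consisting of convex sets. Suppose that $K^C\not\subseteq K$ and $K^S\not\subseteq K$. Then some equilibrium of $G(K)$ gives the leader less than $U^C$ in a setting such that:*

1. *$\mathcal Y=[-1,1]$, and both payoffs are $C^\infty$ and strictly concave in own actions;*
2. *the Cournot outcome is unique and interior;*
3. *each payoff is strictly decreasing in every coordinate of the opponent's action.*

In the construction, the leader's unconstrained best responses trace out a curve. The follower plays $y=0$ against every action on this curve, which makes the Cournot outcome unique. Against actions away from the curve he plays a high $y$, which hurts the leader. The curve is chosen so that any available commitment containing the Cournot action pushes her best response to some high $y$ off the curve. A high $y$ then becomes self-fulfilling.

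The example of Subsection 2.3 shows that strategic complementarity does not by itself restore the bound. Complementarity nevertheless cannot be added to the list in Theorem 4, because it protects a leader whose commitments are *boxes*, that is, products of closed intervals. This follows from standard lattice arguments (Topkis, 1978; Milgrom and Roberts, 1990).

**Proposition 2.** *Suppose $\mathcal X$ and $\mathcal Y$ are boxes, and each payoff is supermodular in the player's own action and has increasing differences in the two actions. If the Cournot outcome is unique, the Cournot bound holds for every commitment structure consisting of boxes.*

## 7 Equilibrium Existence and Selection

Closedness cannot simply be dropped from Theorem 3. If $C$ is relatively open in $\mathcal X$, strict quasi-concavity implies that $E(C)$ contains only Cournot actions. Any CST with such an element is therefore safe. However, $G(K)$ then has no equilibrium at all whenever $C$ contains no Cournot action. Safety of this kind does not survive small optimization errors.

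A *$\delta$-equilibrium* of $G(K)$ consists of actions $\beta(C)\in C$, one for each $C\in K$, and a set $C^*\in K$, such that
$$
\eta(x,\beta(C))\leq\delta\quad\text{and}\quad U(\beta(C))\leq U(\beta(C^*))+\delta\qquad\text{for all }C\in K\text{ and }x\in C .
$$
It gives the leader $U(\beta(C^*))$. We call $K$ *robustly safe* if, for every setting and every $w<U^C$, there is $\delta>0$ such that all $\delta$-equilibria give the leader more than $w$. Robust safety implies safety.

**Proposition 3.** *An arbitrary commitment structure $K$ is robustly safe if and only if $\{\operatorname{cl}C:C\in K\}$ is safe.*

The proof is in Appendix D. The criteria of Theorems 1 and 3 thus characterize robust safety among all commitment structures.

We also recover BHV's bound, in robust form. Given an interval partition of $[0,1]$, list in order the elements that meet a grid of mesh less than $\varepsilon$ containing $0$ and $1$. Their closures form an $\varepsilon$-chain, so Theorem 2 and Proposition 3 apply.

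Finally, safety is a guarantee across all equilibria, and every violation of it relies on multiplicity. Some element of $K$ contains a Cournot action, and that action remains an equilibrium of the corresponding subgame. As BHV observe, the bound is restored if the leader's preferred equilibrium is played in every subgame.

## 8 Conclusion

The Cournot bound allows an analyst to conclude that limited commitment is harmless from the form of the commitments alone. We have determined how far this reasoning extends when commitments are closed sets. Among interval structures on a line, it extends exactly to those that can be chained across the action space. When the leader chooses two or more variables, it applies only if she can approximate no commitment or full commitment. In all other cases, a guarantee requires information about payoffs or about equilibrium selection.

## A Appendix of Section 4

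**Proof of Lemma 2:** The set $Z:=\{x:U(x)\leq w\}$ is compact and contains no Cournot action. So $\eta(\phi(x),x)>0$ on $Z$. By compactness, there is $r>0$ such that $\eta(\tilde x,x)>0$ whenever $x\in Z$, $\tilde x\in\mathcal X$ and $|\tilde x-\phi(x)|\leq2r$.

Choose a Lipschitz map $\psi:\mathcal X\to\mathcal X$ with $|\psi-\phi|\leq r$. For instance, approximate $\phi$ by a polynomial map and project onto $\mathcal X$. Let $F(x):=\psi(x)-x$.

Take $b\in E(C)\cap Z$, and let $\xi$ be the trajectory starting at $b$. In (1), $m(t)\to\psi(b)$ as $t\to0$. Hence $\eta(m(t),b)>0$ for small $t>0$. The point $\xi(t)$ lies strictly between $b$ and $m(t)$, and $\eta(b,b)=0$. Strict quasi-concavity gives $\eta(\xi(t),b)>0$. Since $b\in E(C)$, it follows that $\xi(t)\notin C$. ∎

In the rest of this appendix, $F$ is an inward field with Lipschitz constant $L$. Let $M:=\max|F|$ and $\Lambda:=1+LM$.

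**Lemma A.1.** *Let $C\in\mathcal H$ and $\delta>0$. Suppose that for every $b\in C$ there are $b'\in C$ and $s\in(0,\delta]$ with*
$$
|b'-b-sF(b)|\leq\delta s. \tag{3}
$$
*Then every trajectory $\xi$ satisfies, for all $\tau\geq0$,*
$$
\operatorname{dist}(\xi(\tau),C)\leq e^{L\tau}\big(\operatorname{dist}(\xi(0),C)+\Lambda\delta\tau\big)+M\delta .
$$

**Proof:** Let $f(t):=\operatorname{dist}(\xi(t),C)$ and $\bar f(t):=e^{Lt}(f(0)+\Lambda\delta t)$. Both are continuous, and they agree at $0$. So there is a largest $t\in[0,\tau]$ with $f(t)\leq\bar f(t)$.

Let $b$ be a point of $C$ nearest to $\xi(t)$, and take $b'$ and $s$ as in (3). We have
$$
|\xi(t+s)-\xi(t)-sF(\xi(t))|\leq LMs^2\leq LM\delta s .
$$
Therefore
$$
f(t+s)\leq|\xi(t+s)-b'|\leq(1+Ls)f(t)+\Lambda\delta s\leq\bar f(t+s).
$$
The choice of $t$ forces $t+s>\tau$, so $\tau-t<\delta$. As $f$ is $M$-Lipschitz, $f(\tau)\leq f(t)+M\delta\leq\bar f(\tau)+M\delta$. ∎

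**Proof of Lemma 3:** For $\delta>0$, choose $\kappa\in(0,1)$ with
$$
1-\kappa\leq\delta\qquad\text{and}\qquad 2(1-\kappa)M^2\leq\delta^2 .
$$
Let $g(y):=\max\{0,\,1-|F(y)|/\delta\}$. Consider the setting with $\mathcal Y=\mathcal X$ and
$$
v(y,x)=-|y-x|^2,\qquad u(x,y)=\langle F(y),x-y\rangle-\kappa|F(y)|\,|x-y|-|x-y|^2+g(y).
$$
Both payoffs are continuous, and strictly concave in own actions. We have $R_F(x)=x$ and $U=g$, which gives part 1. Moreover,
$$
\eta(b+z,b)=\langle F(b),z\rangle-\kappa|F(b)|\,|z|-|z|^2. \tag{4}
$$
If $F(b)=0$, then (4) is never positive, so $b$ is a Cournot action. If $F(b)\neq0$, take $z=sF(b)$ with $0<s<1-\kappa$. Then $b+z\in\mathcal X$, and (4) equals $s(1-\kappa-s)|F(b)|^2>0$. This gives part 2.

It remains to show that part 3 holds for some $\delta$. We first claim that a set $C$ for which part 3 fails satisfies the hypothesis of Lemma A.1. Let $b\in C$.

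If $|F(b)|<\delta$, then (3) holds with $b'=b$ and $s=\delta$.

If $|F(b)|\geq\delta$, then $U(b)=0$, so $b\notin E(C)$. Hence (4) is positive for some $b'=b+z\in C$. Put $s:=|z|/|F(b)|>0$. By the Cauchy–Schwarz inequality, $|z|^2<(1-\kappa)|F(b)|\,|z|$, so $s<1-\kappa\leq\delta$. Positivity of (4) also gives $s\langle F(b),z\rangle>\kappa|z|^2$. Thus
$$
|z-sF(b)|^2=2|z|^2-2s\langle F(b),z\rangle\leq2(1-\kappa)s^2|F(b)|^2\leq\delta^2s^2 .
$$
This proves the claim.

Now suppose that for each $\delta=1/n$, part 3 fails for some $C_n\in\mathcal C$. Along a subsequence, $C_n\to C\in\mathcal C$. Let $\xi$ be a trajectory with $\xi(0)\in C$, and fix $\tau\geq0$. Applying Lemma A.1 to $C_n$ and passing to the limit gives $\operatorname{dist}(\xi(\tau),C)=0$. So $C$ is invariant, contrary to the hypothesis. ∎

## B Appendix of Section 5

We use two elementary facts about $\mathcal X=[0,1]$. First, every inward field satisfies $F(0)\geq0\geq F(1)$, and every Lipschitz function with these signs becomes an inward field after multiplication by a small positive constant. Second, a finite union of disjoint closed intervals is invariant if and only if $F(a)\geq0\geq F(b)$ for each of its components $[a,b]$.

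**Proof of Theorem 2:** The elements of $\overline K$ are closed intervals.

Suppose that $K$ contains $\varepsilon$-chains for all $\varepsilon$ but is not safe. By Theorem 1, there is an inward field $F$, with Lipschitz constant $L$, under which no element of $\overline K$ is invariant. By compactness, there is $\alpha>0$ such that
$$
F(a)\leq-\alpha\quad\text{or}\quad F(b)\geq\alpha\qquad\text{for every }[a,b]\in\overline K. \tag{5}
$$
Take an $\varepsilon$-chain with $L\varepsilon<\alpha$. Since $F(0)\geq0$, we have $F(a_1)>-\alpha$, and (5) gives $F(b_1)\geq\alpha$. If $F(b_i)\geq\alpha$ and $i<n$, then $F(a_{i+1})>0$, and (5) gives $F(b_{i+1})\geq\alpha$. By induction $F(b_n)\geq\alpha$. So $F(1)>0$, a contradiction.

Conversely, suppose that $K$ contains no $\varepsilon$-chain. We may take $\varepsilon<1$. Let $T$ consist of $0$ and of the last endpoints $b_n$ of all sequences in $K$ that satisfy the first two conditions in (2). Then $T\subseteq[0,1-\varepsilon]$. Define
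$$
F(x):=\varepsilon/2-\operatorname{dist}(x,T).
$$
This function is Lipschitz, and $F(0)>0>F(1)$.

Let $[a,b]\in K$. If $\operatorname{dist}(a,T)\geq\varepsilon$, then $F(a)\leq-\varepsilon/2$. Otherwise $[a,b]$ starts or extends one of the sequences defining $T$, so $b\in T$ and $F(b)=\varepsilon/2$. By continuity, (5) holds on $\overline K$ with $\alpha=\varepsilon/2$. After rescaling $F$, Theorem 1 shows that $K$ is not safe. ∎

**Proof of Proposition 1:** By Theorem 1, $K$ is unsafe if and only if some inward field leaves none of its elements invariant. This depends only on the signs of the field at the finitely many endpoints. Every sign pattern with $F(0)\geq0\geq F(1)$ is realized by a piecewise linear inward field. A sign pattern is therefore a polynomially checkable certificate that $K$ is unsafe, and safety is in coNP.

For hardness, take an instance of 3-SAT. For each clause $\ell_1\vee\ell_2\vee\ell_3$, introduce two new variables $z_j,z_k$, and replace the clause by
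$$
(\ell_1\vee\neg z_j\vee z_k)\wedge(\ell_2\vee z_j)\wedge(\ell_3\vee\neg z_k). \tag{6}
$$
Some values of $z_j,z_k$ satisfy (6) if and only if the original clause is true. Number all variables $z_1,\dots,z_n$ so that the original ones come first and $j<k$ in each instance of (6). Choose equally spaced points
$$
0<q_1<p_1<r_1<q_2<\dots<q_n<p_n<r_n<1 .
$$
To each literal assign an interval: $I(z_i):=[q_i,p_i]$ and $I(\neg z_i):=[p_i,r_i]$.

Let $K$ contain $[0,q_i]$ and $[r_i,1]$ for every $i$. These sets cover $[0,1]$, because $n\geq2$. For each instance of (6), add the three sets
$$
I(\ell_1)\cup[p_j,p_k],\qquad I(\ell_2)\cup I(z_j),\qquad I(\ell_3)\cup I(\neg z_k).
$$
Each is a union of two disjoint intervals.

Under an inward field $F$, none of the sets $[0,q_i]$ and $[r_i,1]$ is invariant if and only if $F(q_i)>0>F(r_i)$ for all $i$. Given these signs:

- $I(z_i)$ fails to be invariant if and only if $F(p_i)>0$;
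- $I(\neg z_i)$ fails to be invariant if and only if $F(p_i)<0$;
- $[p_j,p_k]$ fails to be invariant if and only if $F(p_j)<0$ or $F(p_k)>0$.

So if no element of $K$ is invariant, setting $z_i$ to true exactly when $F(p_i)>0$ satisfies every instance of (6). Conversely, given a satisfying assignment, choose a field with $F(q_i)>0>F(r_i)$, and with $F(p_i)$ positive or negative according as $z_i$ is true or false. This field leaves no element of $K$ invariant. Hence $K$ is safe if and only if the formula is unsatisfiable. ∎

## C Appendix of Section 6

The proof of Lemma 4 uses three standard facts, valid for $d\geq2$ (Milnor, 1965, §§4, 6 and 7).

**(F1)** (Poincaré–Hopf.) Let $V$ be a smooth vector field on a compact smooth domain $N\subset\mathbb R^d$, with finitely many zeros and none on $\partial N$. The sum of their indices is the degree of $V/|V|$ on $\partial N$. If $V$ points strictly outward along $\partial N$, this sum is the Euler characteristic $\chi(N)$.

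**(F2)** (Hopf.) A continuous map from the unit sphere of $\mathbb R^d$ to $\mathbb R^d\setminus\{0\}$ that has degree zero extends continuously, without zeros, to the closed unit ball.

**(F3)** Let $\Omega\subseteq\mathbb R^d$ be open and connected. Any finite list of distinct points of $\Omega$ can be mapped to any other such list of the same length by a diffeomorphism of $\mathbb R^d$ that is the identity outside a compact subset of $\Omega$.

Fact (F3) follows by applying the homogeneity lemma to one point at a time, since removing finitely many points does not disconnect $\Omega$. Applied to points of a small round ball, it shows that any finite subset of $\Omega$ lies in the interior of a smoothly embedded closed ball in $\Omega$, whose center can be prescribed.

**Proof of Lemma 4:** Take $c=0$. Reducing $\varepsilon$ only strengthens the claim. We may therefore assume that the closed ball $B$ of radius $\varepsilon/2$ around $0$ lies in $\operatorname{int}\mathcal X$.

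*Step 1: a field with one zero, inside a repelling region.* Choose a compact connected smooth domain $N\subset\operatorname{int}B$ such that $0\in\operatorname{int}N$, the set $(\operatorname{int}B)\setminus N$ is connected, and $\chi(N)=(-1)^d$. If $d$ is even, a small ball will do. If $d$ is odd, take a thin smooth regular neighborhood of a small planar figure eight through $0$. Its Euler characteristic is $-1$. Its complement in $\operatorname{int}B$ is connected, because the figure eight has codimension at least two.

Choose a smooth vector field $V$ on $\mathbb R^d$ that points strictly out of $N$ along $\partial N$ and equals $-x$ outside a compact subset of $\operatorname{int}B$. After a small perturbation inside $B$, we may assume that it has finitely many zeros. By (F1), the indices of the zeros in $N$ sum to $(-1)^d$. The indices of all zeros in $B$ sum to the degree of the antipodal map, which is also $(-1)^d$. So the indices of the zeros in $(\operatorname{int}B)\setminus N$ sum to $0$.

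Enclose the latter zeros in the interior of an embedded closed ball $D\subset(\operatorname{int}B)\setminus N$. By (F1) and (F2), we can redefine $V$ inside $D$ so that it is continuous and has no zero there. A sufficiently close smooth approximation near $D$ restores smoothness without creating zeros.

Next, take a smooth embedding $\iota$ of the closed unit ball into $\operatorname{int}N$, with $\iota(0)=0$ and with all remaining zeros in the interior of its image. Redefine $V$ on this image by
$$
V(\iota(r\omega)):=rV(\iota(\omega))\qquad\text{for }|\omega|=1\text{ and }0\leq r\leq1 .
$$
The resulting field is Lipschitz and vanishes only at $0$. It is smooth outside $N$, points strictly out of $N$ along $\partial N$, and equals $-x$ outside a compact subset of $\operatorname{int}B$.

Let $\Phi_t$ be its flow, and let $\Omega:=(\operatorname{int}\mathcal X)\setminus N$. The set $\Omega$ is open. It is connected, because each of its points outside $\operatorname{int}B$ is joined to $(\operatorname{int}B)\setminus N$ by a radial segment. Trajectories cannot enter $N$ or leave $B$, and they move radially inward outside $B$. Hence $Q:=\Phi_1(\mathcal X\setminus\operatorname{int}N)$ is a compact subset of $\Omega$.

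*Step 2: disjoint gates that intercept all trajectories.* The field $V$ is smooth and non-zero on $\Omega$. So each $q\in Q$ is the center of an open $(d-1)$-dimensional disc $\Sigma$ such that, for some $\tau>0$, the map $(p,t)\mapsto\Phi_t(p)$ is a diffeomorphism from $\Sigma\times(-2\tau,2\tau)$ onto an open subset of $\Omega$. Let $\Sigma'\subset\Sigma$ be a smaller concentric closed disc. The image $W$ of $\Sigma'\times(-\tau,\tau)$ is a neighborhood of $q$. Choose finitely many such neighborhoods $W_1,\dots,W_k$ that cover $Q$, with associated $\Sigma_i$, $\Sigma_i'$ and $\tau_i$.

A *gate* is a set $\Phi_t(\Delta)$, where $\Delta$ is a closed $(d-1)$-dimensional disc in some $\Sigma_i$ and $t\in(\tau_i,2\tau_i)$.

*Claim.* Given $i$ and a finite family of pairwise disjoint gates, we can add finitely many gates so that the family remains pairwise disjoint and every trajectory through $W_i$ later meets one of the added gates.

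To prove the claim, let $Z$ be the union of the existing gates, and fix $p\in\Sigma_i'$. Gates are compact and transverse to the flow, so the times at which $\Phi_t(p)\in Z$ are isolated. Hence $\Phi_t(p)\notin Z$ for some $t\in(\tau_i,2\tau_i)$. Since $Z$ is compact, there are a closed disc $\Delta_p\subset\Sigma_i$ centered at $p$ and a non-empty open interval $J_p\subseteq(\tau_i,2\tau_i)$ such that $\Phi_t(\Delta_p)$ misses $Z$ for all $t\in J_p$.

Finitely many of the discs $\Delta_p$ cover $\Sigma_i'$. Give them pairwise distinct times $t_p\in J_p$. The gates $\Phi_{t_p}(\Delta_p)$ are disjoint from one another and from $Z$. A trajectory through $W_i$ passes through $\Phi_t(p')$ for some $p'\in\Sigma_i'$ and $|t|<\tau_i$. It later meets the gate of any chosen disc that contains $p'$. This proves the claim.

Every point of $\mathcal X$ is within $\varepsilon/2$ of a point of $\Omega$. We can therefore choose non-empty open sets $O_1,\dots,O_m\subset\Omega$ such that every $C\in\mathcal H$ that meets all of them has $d_H(C,\mathcal X)<\varepsilon$. For instance, intersect $\Omega$ with the open $\varepsilon/8$-balls around the points of a finite $\varepsilon/8$-net of $\Omega$.

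Apply the claim once for each pair $(i,j)$ with $i\leq k$ and $j\leq m$, and give the label $j$ to the gates added at that stage. Every trajectory starting in $\mathcal X\setminus N$ passes through $Q$. It therefore meets a gate of each label.

*Step 3: moving the gates.* By (F3), there is a diffeomorphism $h_1$, compactly supported in $\Omega$, that sends the center of every gate with label $j$ into $O_j$.

We also shrink the gates. They have pairwise disjoint neighborhoods, and each is a flat disc in the coordinates $(p,t)$. In these coordinates, take the linear field pointing toward the center of the gate. Multiply it by a smooth cutoff that equals $1$ on the gate and is compactly supported in its neighborhood. Running these fields for long enough gives a diffeomorphism $h_0$, compactly supported in $\Omega$, that maps each gate as close to its center as we wish. We can thus arrange that $h:=h_1\circ h_0$ maps every gate with label $j$ into $O_j$.

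For $\lambda\in(0,1]$, define on $\mathcal X$
$$
F(x):=\lambda\,Dh\big(h^{-1}(x)\big)\,V\big(h^{-1}(x)\big).
$$
This field is Lipschitz and vanishes only at $0$. It equals $-\lambda x$ outside a compact subset of $\operatorname{int}\mathcal X$, so it is an inward field when $\lambda$ is small. Its trajectory from $x$ is $t\mapsto h(\Phi_{\lambda t}(h^{-1}(x)))$. Since $h$ maps $\mathcal X\setminus N$ onto itself, every trajectory of $F$ that starts outside $N$ meets all of $O_1,\dots,O_m$.

Let $C\in\mathcal H$ be invariant. If $C\subseteq N$, then $d_H(C,\{0\})<\varepsilon$. Otherwise $C$ meets every $O_j$, and $d_H(C,\mathcal X)<\varepsilon$. In both cases $C\notin\mathcal C_{c,\varepsilon}$. ∎

**Proof of Theorem 4:** As in the proof of Theorem 3, choose $c\in\operatorname{int}\mathcal X$ with $\{c\}\notin K$. For $C\in K$, let $P_C$ be the nearest-point projection onto $C$. It is $1$-Lipschitz, and $P_C(z)$ is jointly continuous in $(C,z)$.

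*Step 1: a set that no projection preserves.* Take a circle through $c$ and through a point outside $\mathcal X$. Let $A$ be an arc of this circle running from $c$ until it first meets $\partial\mathcal X$. Put $\Gamma_0:=A\cup\partial\mathcal X$. We claim that if $c\in C\in K$, then $P_C(z)\notin\Gamma_0$ for some $z\in\partial\mathcal X$.

We first find a point $b\in(\operatorname{int}\mathcal X)\setminus A$ on the boundary of $C$ in $\mathbb R^d$. Suppose $C$ has empty interior. It contains a segment starting at $c$, because $C\neq\{c\}$. This segment meets $A$ in at most two points, so it contains a suitable $b$.

Suppose instead that $C$ has non-empty interior. Since $C\neq\mathcal X$ and $A$ is nowhere dense, $(\operatorname{int}\mathcal X)\setminus A$ meets both the interior and the complement of $C$. This set is connected: collapsing $\partial\mathcal X$ to a point identifies it with the complement of an arc in a $d$-sphere, and such a complement is connected (Hatcher, 2002, Proposition 2B.1). So it meets the boundary of $C$.

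Now follow an outward normal ray of $C$ from $b$ until it reaches a point $z\in\partial\mathcal X$. Then $P_C(z)=b\notin\Gamma_0$, which proves the claim.

It follows that the continuous function
$$
C\mapsto\max\Big\{\operatorname{dist}(c,C),\ \max_{z\in\partial\mathcal X}\operatorname{dist}\big(P_C(z),\Gamma_0\big)\Big\} \tag{7}
$$
is positive on the compact family $K$. Let $3\delta>0$ be its minimum.

*Step 2: the setting.* Since $d\geq2$, the set $\Gamma_0$ is path-connected. So there is a smooth curve $\gamma:[-1,1]\to\operatorname{int}\mathcal X$ with the following properties:

- $\gamma(0)=c$;
- its image $\Gamma$ lies within distance $\delta$ of $\Gamma_0$;
- every point of $\partial\mathcal X$ lies within distance $\delta$ of $\gamma([1/2,1])$.

To obtain it, take a path in $\Gamma_0$ that stays at $c$ during $[-1,1/4]$ and visits a finite $\delta/2$-net of $\partial\mathcal X$ during $[1/2,1]$. Contract it slightly toward $c$, and smooth it.

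Let $\theta:\mathbb R^d\to[0,1]$ be a smooth function that equals $0$ on $\Gamma$ and equals $1$ at distance $\delta$ or more from $\Gamma$. With $\mathcal Y=[-1,1]$, define
$$
u(x,y)=-|x-\gamma(y)|^2-\lambda y,\qquad v(y,x)=-(y-\theta(x))^2-\lambda\sum_{i=1}^dx_i .
$$
Part 1 of the theorem holds, and part 3 holds when $\lambda>0$ is large. The best responses are $R_L=\gamma$ and $R_F=\theta$. Since $\theta\circ\gamma=0$, the only Cournot outcome is $(c,0)$, which gives part 2. Moreover, $U^C=U(c)=0$, and $U(x)<0$ for all $x\neq c$.

*Step 3: the equilibrium.* For $C\in K$, define the continuous map $f_C:[0,1]\to[0,1]$ by $f_C(y):=\theta(P_C(\gamma(y)))$. If $y$ is a fixed point of $f_C$, then $b:=P_C(\gamma(y))$ belongs to $E(C)$ and $R_F(b)=y$. By (7), one of two cases applies.

In the first case, $\operatorname{dist}(c,C)\geq3\delta$. Then any fixed point of $f_C$ gives some $b\in E(C)$ with $|b-c|\geq3\delta$.

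In the second case, $\operatorname{dist}(P_C(z),\Gamma_0)\geq3\delta$ for some $z\in\partial\mathcal X$. Choose $y_0\in[1/2,1]$ with $|\gamma(y_0)-z|\leq\delta$. Then $P_C(\gamma(y_0))$ is at distance at least $2\delta$ from $\Gamma_0$, and hence at least $\delta$ from $\Gamma$. So $f_C(y_0)=1\geq y_0$. Since $f_C(1)\leq1$, there is a fixed point in $[y_0,1]$. It gives some $b\in E(C)$ with $\theta(b)\geq1/2$.

In both cases $E(C)$ meets the compact set
$$
Z:=\{x\in\mathcal X:\ |x-c|\geq3\delta\ \text{ or }\ \theta(x)\geq1/2\},
$$
which does not contain $c$. By Lemma 1, the set of pairs $(C,b)$ with $C\in K$ and $b\in E(C)\cap Z$ is compact. Let $(C^*,b^*)$ maximize $U(b)$ over it. Select $b^*$ after $C^*$, and any element of $E(C)\cap Z$ after each other $C$. Choosing $C^*$ is then optimal for the leader, and she earns $U(b^*)<0=U^C$. ∎

**Proof of Proposition 2:** Let $c$ be the Cournot action, and let $C\in K$ contain $c$. It suffices to show that $E(C)=\{c\}$, since the leader can then secure $U^C$ by choosing $C$.

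Let $R_C(y)$ be the leader's best response within $C$. The unique maximizer, over a box, of a supermodular function with increasing differences is non-decreasing in the parameter (Topkis, 1978). So $R_C$, $R_L$ and $R_F$ are non-decreasing.

Take $b\in E(C)$, and put
$$
x^+:=b\vee c,\qquad y^+:=R_F(x^+),\qquad p:=R_C(y^+),\qquad q:=R_L(y^+).
$$
Both $b$ and $c$ are fixed points of $R_C\circ R_F$, so $p\geq x^+$. Similarly $q\geq c$. Hence $c\leq p\wedge q\leq p$, which gives $p\wedge q\in C$ and $u(p\wedge q,y^+)\leq u(p,y^+)$. By supermodularity, $u(p\vee q,y^+)\geq u(q,y^+)$. Since $q$ is the unique best response, $p\leq q$.

Thus $\phi(x^+)=q\geq x^+$. The non-decreasing continuous map $\phi$ therefore sends the box $\{x\in\mathcal X:x\geq x^+\}$ into itself, and has a fixed point there. This fixed point must be $c$, so $b\leq c$. The same argument with the order reversed gives $b\geq c$. ∎

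## D Appendix of Section 7

**Proof of Proposition 3:** Write $K':=\{\operatorname{cl}C:C\in K\}$, so that $\overline{K'}=\overline K$.

Suppose $K'$ is not safe. Take a setting, and an equilibrium of $G(K')$ with selection $\beta'$ and payoff $w_0<U^C$. Fix $w\in(w_0,U^C)$ and any $\delta>0$. The functions $\eta$ and $U$ are uniformly continuous. So for each $C\in K$ we can choose $\beta(C)\in C$ close enough to $\beta'(\operatorname{cl}C)$ that $U(\beta(C))\leq w$ and $\eta(x,\beta(C))\leq\delta$ for all $x\in C$. Choose $C^*$ such that $U(\beta(C^*))$ is within $\delta$ of $\sup_CU(\beta(C))$. This is a $\delta$-equilibrium that gives the leader at most $w$. Hence $K$ is not robustly safe.

Conversely, suppose $K$ is not robustly safe. Then there are a setting and a number $w<U^C$ such that, for each $n$, some $1/n$-equilibrium gives the leader at most $w$. Its selection $\beta_n$ satisfies $U(\beta_n(C))\leq w+1/n$ for all $C\in K$.

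Given $C\in\overline K$, choose $C_n\in K$ with $\operatorname{cl}C_n\to C$, and let $b$ be a limit point of the sequence $\beta_n(C_n)$. Lemma 1 gives $b\in E(C)$, and $U(b)\leq w$. By Lemma 2, there is an inward field under which no element of $\overline K$ is invariant. By Theorem 1, $K'$ is not safe. ∎
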